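# On the Onset of Outage in Interference Channels with Gradual Data Arrival

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether slight asynchrony has only a slight cost when data arrives gradually. The setting is Moshksar's two-user interference channel without feedback or a common clock. Bits arrive at rate $\lambda$, the activation times are uniform over a window of normalized width $D$, and $\epsilon(\lambda)$ is the smallest achievable outage level. For every finite-alphabet channel we show that $\epsilon(\lambda)$ stays bounded away from zero as $D\to0$ once $\lambda$ exceeds a single-letter rate $\lambda^*$ that involves no time sharing. For symmetric collision channels, $\lambda^*$ is the exact zero-outage threshold for every $D>0$. It can be half of the synchronous value.

For collision channels satisfying a smoothness assumption, we also determine how outage sets in at $\lambda=(1+\gamma)\lambda^*$, for fixed $D$ and $\gamma\downarrow0$. The answer depends on an explicit curvature parameter $\zeta$. If $\zeta>1$, then $\epsilon(\lambda)=\Theta(\gamma)$. If $\zeta<1$, then $\epsilon(\lambda)=2^{-\Theta(\log^2(1/\gamma))}$.

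**Index Terms.** Collision Channel, Converse, Gradual Data Arrival, Outage Level, Time Sharing, Tx-Tx Asynchrony.

## I. Introduction

Two transmitters can share time only if they roughly agree on what time it is. Cover, McEliece and Posner [2] showed that delays negligible compared with the block length leave the capacity region of the multiple access channel intact. Poltyrev [3] and Hui and Humblet [4] showed that unrestricted delays remove the convex hull from that region. Massey and Mathys [5] found the corresponding region for the collision channel, and Farkas and Kói [6] treated intermediate delay distributions. In these works a message is available before its transmission begins. A delay confined to a small fraction of the block can then be absorbed by short guard intervals.

Moshksar [7], [1] studied interference channels (ICs) in which the message arrives during the transmission. Reference [7] derives a nonconvex achievable region for a particular scheme and attributes its shape to the lack of time sharing. Reference [1] defines the outage level $\epsilon(\lambda)$ and bounds it from above. Its only converse applies when $\lambda$ exceeds the capacity of one link with the interference known.

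We ask whether guard intervals, or anything else, can rescue time sharing in the model of [1] when the asynchrony is small. The answer differs from the earlier results in two ways.

1. Our converse holds however small the window of asynchrony is. Averaging over the delay, as in [3], [4], does not suffice, because a short window contains too few shifts. We use the fact that the last bits to arrive must be sent in the last slots. This gives a constraint at every time scale.
2. Above the threshold, outage may grow more slowly than any power of the excess rate. The scheme that achieves this transmits more often as its deadline approaches, and adds weak time sharing whose period shrinks with the remaining time. A converse shows that the order of its exponent is optimal.

Section II states the model and the results. Section III gives the schemes, and Sections IV and V give the converses. Section VI presents examples, and Section VII lists what remains open.

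## II. System Model and Problem Formulation

We use the model of [1]. Random variables are bold, logarithms are binary, and $i'=3-i$. The IC is memoryless, with finite alphabets $\mathcal X_i$ and $\mathcal Y_i$.

Tx $i$ is activated at slot $\lceil n\boldsymbol d_i\rceil$, where $\boldsymbol d_1,\boldsymbol d_2$ are independent and uniform on $[0,D]$. It then receives $n$ fair bits through a Bernoulli process of rate $\lambda$. The two sources are independent. To allow $\lambda>1$, the numbers of bits per slot may be any bounded i.i.d. variables with mean $\lambda$; the proofs are unchanged.

Each encoder acts causally on its bits and their arrival times, counted from its own activation. It knows neither $d_1$ nor $d_2$. It is active for $\boldsymbol T_{i,n}$ slots, where $n/\boldsymbol T_{i,n}\to\lambda$ almost surely, and sends an idle symbol at all other times. Rx $i$ decodes from its outputs during the activity period.

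The outage event $\mathcal O_i$ consists of the pairs $(d_1,d_2)$ for which the bit-error-rate at Rx $i$ does not tend to zero. The outage level $\epsilon(\lambda)$ is the infimum of $\max_i\Pr(\mathcal O_i)$ over all schemes.

Put $\alpha=\lambda D$. As in [1], let $\kappa=\frac2\alpha(2-\frac1\alpha)$ for $\alpha\ge1$ and $\kappa=2$ otherwise. Then
$$2\min\{1,1/\alpha\}\le\kappa\le\min\{2,4/\alpha\}.\tag{1}$$
The *lead* of user $i$ is $\delta=\lambda(d_{i'}-d_i)$. Its density is $(1-|\delta|/\alpha)^+/\alpha$.

For independent inputs with laws $\pi_1,\pi_2$, define
$$F_i(\pi_i,\pi_{i'}):=I(\boldsymbol x_i;\boldsymbol y_i|\boldsymbol x_{i'}),\qquad \lambda^*:=\max_{\pi_1,\pi_2}\ \min_{i=1,2}F_i(\pi_i,\pi_{i'}).$$
The function $F_i$ is nonnegative and continuous. It is concave in its first argument and linear in its second. The converse in [1] applies above $\overline\lambda=\min_i\max_{\pi_1,\pi_2}F_i$, which is at least $\lambda^*$.

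**Theorem 1.** For every finite-alphabet IC and every $\lambda>\lambda^*$ there is a constant $c_0>0$, independent of $D$, such that $\epsilon(\lambda)\ge c_0\kappa$ for all $D>0$.

*Proof.* See Section IV. ∎

A *collision channel* is specified by a finite-alphabet channel $W$ of positive capacity and an idle input $x^*$. If Tx $i'$ sends $x^*$, then Rx $i$ observes the input of Tx $i$ through $W$. Otherwise Rx $i$ observes a separate erasure symbol. Define
$$f(p):=\max\{I(\pi,W):\pi(x^*)=1-p\},\qquad 0\le p\le1.$$
This function is concave. Let $p^*\in(0,1)$ maximize $(1-p)f(p)$.

With *duty factors* $p_i=1-\pi_i(x^*)$, we have $F_i\le f(p_i)(1-p_{i'})$, and both bounds can be attained together. Multiplying the two bounds shows that
$$\lambda^*=(1-p^*)f(p^*).$$
When $f$ is twice differentiable at $p^*$, define
$$\zeta:=-\frac{(1-p^*)^2f''(p^*)}{2f(p^*)}.$$

**Theorem 2.** On a collision channel, for every $D>0$, we have $\epsilon(\lambda)=0$ if and only if $\lambda\le\lambda^*$.

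Assume further that $f$ is twice differentiable at $p^*$. Write $\lambda=(1+\gamma)\lambda^*$ and $\ell=\log(1/\gamma)$. There are positive constants $\gamma_0,c_1,c_2$, depending only on the channel, such that the following hold for $0<\gamma<\gamma_0$ and all $D>0$.

1. If $\zeta<1$, then
$$\kappa\,2^{-\ell^2/8-c_2\ell\log\ell}\le\epsilon(\lambda)\le\kappa\,2^{-c_1\ell^2}.$$
2. If $\zeta>1$, then
$$c_1\kappa\gamma\le\epsilon(\lambda)\le c_2\gamma/\alpha.$$

*Proof.* Section III proves achievability. Sections IV and V prove the converses. ∎

Under the differentiability assumption we write a duty factor as $p=p^*+(1-p^*)z$. Since $(1-p^*)f'(p^*)=f(p^*)$,
$$f(p)=f(p^*)\big(1+z-\psi(z)\big),$$
where $\psi$ is convex and nonnegative, and $\psi(z)=\zeta z^2+o(z^2)$. Since $f\ge0$, we have $|z|\le1$ and $\psi\le2$. For a user at $z$ and an interferer at $z'$,
$$\frac{f(p)(1-p')}{\lambda^*}=1+z-z'-zz'-\psi(z)(1-z')\le(1+z)(1-z').\tag{2}$$

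## III. A Tree Transmission Scheme

Let $L=\lfloor n/\lambda\rfloor$. We label the $t$-th slot after activation by its *remaining time* $v=(L-t)/L$. When a user with lead $\delta$ is at remaining time $v$, the other user is at $v+\delta$.

**Proposition 1.** Consider a collision channel. Let $p_1,p_2:\mathbb R\to[0,1]$ be step functions with finitely many steps that vanish outside $[0,1)$. There is a scheme in which user $i$ is not in outage whenever its lead satisfies
$$\int_0^u f(p_i(v))\big(1-p_{i'}(v+\delta)\big)\,dv\ge\lambda u\qquad\text{for all }0\le u\le1.\tag{3}$$

*Proof.* See Appendix A. The argument uses random tree codes, a standard tool for multiple access and streaming [8], [9]. ∎

Taking $p_1=p_2=p^*$ on $[0,1)$ gives $\epsilon(\lambda)=0$ for $\lambda\le\lambda^*$. From now on $\gamma>0$ is small.

*A linear bound.* Fix $z_0>0$ with $g:=z_0-\psi(z_0)>0$, and put $t=\gamma/g$. Let both users take $z=z_0$ on $[0,t)$ and $z=0$ on $[t,1)$.

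If $\delta\ge t$, the integral in (3) is at least $\lambda^*(u+g\min\{u,t\})\ge\lambda u$.

If $\delta<0$, the integrand is at least $\lambda^*(1+p^*)$ for $v<|\delta|$. Afterwards it is at least $\lambda^*$, except on an interval of length at most $t$. Hence (3) holds when $p^*|\delta|\ge t+\gamma$.

The remaining leads have probability $O(\gamma/\alpha)$. This is the upper bound in part 2 of Theorem 2.

*A multiscale scheme for $\zeta<1$.* By (2), two aligned users who alternate between $(\theta,-\theta)$ and $(-\theta,\theta)$ gain about $(1-\zeta)\theta^2$. When the delay destroys the alignment, the loss is also of order $\theta^2$. We pay for this loss with a first-order advantage for the user who is closer to its deadline.

Choose $\zeta'\in(\zeta,1)$ and $\mu\in(0,1)$ such that
$$1-\mu^2-\zeta'(1+\mu)^3\ge2\mu.\tag{4}$$
Let $c\le\mu/17$ be a negative power of two. For an integer $r$, put $\rho=2^r$ and $\theta_k=\rho^{-k-3}$. Take $r$ so large that $\rho\ge56/(\mu c^2)$, $2\theta_0\le\mu$, and
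$$\psi(z)\le\zeta'z^2,\qquad\frac{1+z-\psi(z)}{1-p^*}\ge1+3\theta_0\qquad\text{for }|z|\le2\theta_0.\tag{5}$$
These constants depend only on the channel. Let $J$ be the largest integer with $\gamma\le\mu\theta_J^2$, so that $J=\ell/(2r)-O(1)$.

We divide $[0,\infty)$ into *stages* $[t_k,t_{k+1})$ for $0\le k\le J$, with $t_0=0$ and $t_{J+1}=\infty$. Set $\theta(v)=\theta_k$ on stage $k$, and let $Q(v)=\int_0^v\theta^2$. The stages and an oscillation $\omega$ are defined as follows.

- Stage $0$ has length $t_1=\theta_0^{-2}$, and $\omega=0$ on it.
- For $1\le k<J$, stage $k$ consists of $rk$ *epochs*. Stage $J$ has infinitely many.
- An epoch of stage $k$ that starts where $Q=q$ has length $q/\theta_k^2$. Thus $Q$ doubles across it.
- This epoch is cut into $1/(c\theta_k)$ *cells*, an even number, each of length $cq/\theta_k$. On successive cells $\omega$ equals $\theta_k,-\theta_k,\theta_k,\dots$

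The two users take
$$z_1=\mu\theta+\omega,\qquad z_2=\mu\theta-\omega.$$
Let $p_1,p_2$ be the corresponding duty factors, extended by zero to $v<0$.

**Proposition 2.** For these duty factors, the inequality in (3) holds for both users, all $u\ge0$, and all $t_1\le|\delta|<t_J$.

*Proof.* See Appendix B. ∎

The inequality in (3) is invariant under rescaling time. Rescale so that $t_J$ becomes $\min\{1,\alpha\}$, and set both duty factors to zero for $v\ge1$. The latter step can only help.

If $|\delta|\ge1$ there is no interference, and (3) follows from (5). Leads with $|\delta|\ge\alpha$ have probability zero. Hence outage is confined, almost surely, to $|\delta|<\min\{1,\alpha\}\,t_1/t_J$.

In the original scale, $t_J/t_1=\theta_0^2t_J\ge Q(t_J)=\rho^{J(J-1)/2}$. By (1),
$$\epsilon(\lambda)\le\kappa\,\rho^{-J(J-1)/2}=\kappa\,2^{-\ell^2/(8r)+O(\ell)}.$$
This is the upper bound in part 1 of Theorem 2.

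## IV. Necessary Conditions for Successful Communication

In this section the IC is arbitrary. Call a pair of measurable maps $\pi_i:[0,1]\to\mathrm{Prob}(\mathcal X_i)$ *$\beta$-feasible* if there are sets $\mathcal B_1,\mathcal B_2$, each of Lebesgue measure at most $\beta$, such that
$$\int_0^uF_i\big(\pi_i(v),\pi_{i'}(v+\delta)\big)\,dv\ge\lambda u\tag{6}$$
for $i=1,2$, all $\delta\in[0,1]\setminus\mathcal B_i$ and all $0\le u\le1-\delta$.

**Proposition 3.** A $\beta$-feasible pair exists for every $\beta>8\epsilon(\lambda)/\kappa$.

*Proof.* See Appendix C. ∎

Feasibility does not involve $D$, so it remains to bound $\beta$ from below. Write $\bar\pi_i(u)=\frac1u\int_0^u\pi_i$.

**Lemma 1.** For $0<\eta<\frac12$ there is a constant $K$, depending only on $\eta$ and the channel, with the following property. If a pair is $\beta$-feasible and $0<K\beta\le1$, then some $u\in(0,K\beta]$ satisfies
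$$F_i\big(\bar\pi_i(u),\bar\pi_{i'}(u)\big)\ge(1-2\eta)\lambda-\eta,\qquad i=1,2.$$

*Proof.* Let $0<u<w\le1$, and integrate (6) over $\delta\in[0,w-u]\setminus\mathcal B_i$. By nonnegativity, linearity and concavity,
$$\lambda u(w-u-\beta)\le\int_0^u\!\!\int_0^wF_i\big(\pi_i(v),\pi_{i'}(v')\big)\,dv'\,dv\le uw\,F_i\big(\bar\pi_i(u),\bar\pi_{i'}(w)\big).\tag{7}$$

Partition $\mathrm{Prob}(\mathcal X_1)\times\mathrm{Prob}(\mathcal X_2)$ into $N$ sets of small diameter. Choose the diameter so that moving an argument of $F_i$ by that distance changes its value by at most $\eta$. Put $K=\eta^{-N}$.

Among the $N+1$ scales $\beta\eta^{-j}$, $0\le j\le N$, there are two, $u<w$, at which $(\bar\pi_1,\bar\pi_2)$ lies in the same set. They satisfy $\beta\le u\le\eta w$. Now (7) gives the claim. ∎

If $\lambda>\lambda^*$, choose $\eta$ with $(1-2\eta)\lambda-\eta>\lambda^*$. The conclusion of Lemma 1 is then impossible, so $\epsilon(\lambda)\ge\kappa/(8K)$. This proves Theorem 1 and completes the first assertion of Theorem 2.

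## V. The Outage Probability under an Arbitrary Scheme

We return to collision channels with $f$ twice differentiable at $p^*$. Fix a $\beta$-feasible pair with $\beta>0$, and let $z_1,z_2:[0,1]\to[-1,1]$ describe its duty factors. Define
$$Z_i(u)=\int_0^uz_i,\qquad z_i^\sigma(t)=\frac1\sigma\int_t^{t+\sigma}z_i.$$
The function $z_i^\sigma$ is $(2/\sigma)$-Lipschitz.

Let $\sigma>\beta$, $a\ge0$, $u>0$ and $a+\sigma+u\le1$. Averaging (6) over $\delta\in[a,a+\sigma]$ and using (2) gives
$$\int_0^u\big(1+z_i(v)\big)\big(1-z_{i'}^\sigma(a+v)\big)\,dv\ge(1+\gamma)(1-\beta/\sigma)\,u.\tag{8}$$
Put $\tau_0=4\beta/\gamma$. For $\sigma\ge\tau_0$, the factor on the right is at least $1+\gamma/2$. We draw two consequences.

First, a small average for one user near its deadline restricts the other user everywhere. If $Z_i(u)\le mu$ with $m\ge0$, then (8) gives
$$\min_{0\le v\le u}z_{i'}^\sigma(a+v)\le1-\frac{(1+\gamma)(1-\beta/\sigma)}{1+m}.\tag{9}$$
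For $\sigma\ge\tau_0$ the right side is at most $m$. If also $m=0$, it is at most $-\gamma/2$.

Second, let $\sigma\ge\tau_0$ and $U+2\sigma\le1$. Apply (8) with $u=U+s$ and $a=\sigma-s$, and split the integral at $v=s$. Averaging over $s\in[0,\sigma]$ and summing over $i$ gives
$$\gamma U\le\sum_{i=1}^2\Big\{R_i+\int_0^\sigma z_i^\sigma-\int_U^{U+\sigma}z_i^\sigma-\int_0^Uz_i^\sigma(t)\,z_{i'}^\sigma(t+\sigma)\,dt\Big\},\tag{10}$$
where
$$R_i=\frac1\sigma\int_0^\sigma\!\!\int_0^s\Big[z_i(v)-\big(1+z_i(v)\big)z_{i'}^\sigma(v+\sigma-s)\Big]dv\,ds\le3\sigma.$$

Borrowing the burstiness constraint of Cruz [10], call $z$ *$(h,s)$-bounded* if $\int_Iz\le h|I|+s$ for every interval $I\subseteq[0,1]$. In the next two lemmas, $0<\eta\le1$, $0<h\le1$, $\tau\ge\tau_0$, and both $z_1$ and $z_2$ are $(h,h\tau)$-bounded.

**Lemma 2.** Suppose $w:=24\tau/(\eta^2h)\le1$. Then $Z_i(u)<mu$ for some $i$ and some $u\in(0,w]$, where $m=(1+\eta)^2h/2$. If $(1+\eta)^3h^2<\gamma/2$, the same holds with $m=0$.

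**Lemma 3.** Suppose $\tau\le w\le\eta^2/3$, $m\ge0$, and $Z_i(u)\le mu$ for some $i$ and some $u\in(0,w]$. Then both $z_1$ and $z_2$ are $(m+7\eta h,\ 9hw/\eta^3)$-bounded.

*Proof of Lemmas 2 and 3.* See Appendix D. ∎

Together, the lemmas nearly halve $h$ while multiplying the time scale by about $1/h$. This can be repeated about $\ell/2$ times, which produces the exponent $\ell^2/8$.

To be precise, let $\ell$ be large, $\eta=1/\ell$ and $h_0=1$, and define
$$h_{k+1}=\big(\tfrac12+9\eta\big)h_k,\qquad\tau_{k+1}=\frac{432\,\tau_k}{\eta^5h_k}.$$
Both functions are trivially $(h_0,h_0\tau_0)$-bounded. By Lemmas 2 and 3 and induction, they are $(h_k,h_k\tau_k)$-bounded as long as $\tau_k\le1$.

Let $k^*$ be the first index with $h_{k^*}^2\le\gamma/4$. For $k\le\ell$ we have $2^{-k}\le h_k\le e^{18}2^{-k}$. Hence $k^*\le\ell/2+O(1)$, and
$$\log\frac{\tau_{k^*+1}}{\tau_0}\le\sum_{k=0}^{k^*}(k+5\log\ell+9)\le\frac{\ell^2}8+O(\ell\log\ell).\tag{11}$$

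We claim that $\tau_{k^*+1}>\gamma^4$. Suppose not. The second part of Lemma 2 then gives $Z_i(u)<0$ for some $i$ and some $u\le\gamma^4$. By (9) and the Lipschitz bound,
$$z_{i'}^\sigma(a)\le-\gamma/2+2u/\sigma\le0\qquad\text{for }0\le a\le\tfrac12\text{ and }\sigma\in\{4\gamma^3,16\gamma^2\}.$$
In particular $Z_{i'}(4\gamma^3)\le0$. Repeating the argument with the users exchanged gives $z_i^\sigma\le0$ on $[0,\frac12]$ for $\sigma=16\gamma^2$.

For this $\sigma$ and $U=\frac14$, the products in (10) are nonnegative. Therefore $\gamma/4\le10\sigma=160\gamma^2$, which is false for small $\gamma$. This proves the claim.

By (11), $\beta=\gamma\tau_0/4\ge2^{-\ell^2/8-O(\ell\log\ell)}$. Proposition 3 now gives the lower bound in part 1 of Theorem 2.

*Remark 1.* This argument discards $\psi$, so the bound holds for every value of $\zeta$. ◊

When $\zeta>1$, weak time sharing loses rate, and much more is true.

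**Proposition 4.** If $\zeta>1$, there is a constant $c'>0$, depending only on the channel, such that every $\beta$-feasible pair has $\beta\ge c'\gamma$ for $0<\gamma\le1$.

*Proof.* See Appendix E. ∎

With Proposition 3, this completes the proof of Theorem 2.

## VI. Exploring the Bounds in Theorem 2: Two Collision Channels

*Example 1.* Let the inputs be $\{0,1,x^*\}$. Suppose $W$ passes $0$ and $1$ unchanged and turns $x^*$ into a fair coin, as a hard-decision receiver would. Then $f(p)=p$, $\lambda^*=\frac14$, $\overline\lambda=1$ and $\zeta=0$. Compare three situations.

1. With gradual arrival and $D=0$, the users can take alternate slots. Every $\lambda<\frac12$ has zero outage.
2. With $D>0$ and all bits available at activation, Tx 1 can use the first $n$ of its $L$ slots and Tx 2 the last $n$. Every $\lambda<1/(2+D)$ has zero outage.
3. With gradual arrival and any $D>0$, the threshold is exactly $\frac14$.

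Thus gradual arrival and slight asynchrony are each nearly free, but together they halve the zero-outage rate.

Above $\frac14$, take a common duty factor $p>2\lambda$ and treat interference as noise. The bound of [1, Theorem 1] is then
$$\kappa\,\frac{\lambda-p(1-p)}{p(2p-1)},$$
which is at best of order $\kappa\sqrt\gamma$. By Theorem 2, the true value is $\kappa\,2^{-\Theta(\ell^2)}$. ◊

*Example 2.* Let $W$ be noiseless on $M$ packet values and the idle symbol. In nats, $f(p)=p\ln M+h_b(p)$, where $h_b$ is the binary entropy. Then
$$\zeta=\frac{1-p^*}{2p^*f(p^*)}.$$
This expression decreases in $p^*$ on $(0,\frac12]$.

The derivative of $(1-p)f(p)$ at $p=\frac13$ is $\frac13\ln(16M/27)$. For $M\ge3$ this gives $p^*>\frac13$, and hence $\zeta<3/\ln(27M/4)<1$.

For $M\le2$, the derivative is negative at $p=0.35$, and $f(0.35)<0.891$. Hence $\zeta>1.04$.

So outage sets in linearly for $M\le2$, and more slowly than any power of $\gamma$ for $M\ge3$. ◊

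## VII. Discussion and Concluding Remarks

Gradual arrival forces every final segment of a transmission to carry its own share of the data. Some of these segments are much shorter than the asynchrony, however small $D$ is. This is why the converse of Theorem 1 contains no time sharing.

On collision channels with $\zeta<1$, the conflict can be pushed to very short segments, where it affects only very small leads. Theorem 2 measures how far it can be pushed.

Three questions remain open.

1. We determine the order of $\log(1/\epsilon(\lambda))$ for $\zeta<1$, but not its leading constant. Our bounds are $1/(8r)$ and $1/8$.
2. The onset at $\zeta=1$ is not determined.
3. Theorem 1 uses only single-user constraints. We do not identify the threshold on general channels, where sum-rate constraints may be active.

## Appendix A; Proof of Proposition 1

Each user is active for $L$ slots. Fix $N\ge4$. Split the slots into $N$ equal frames and the bits into $N$ equal groups; rounding changes the counts by $O(1)$. The last three groups are discarded.

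In frame $j$, the user sends a word indexed by its retained groups with indices at most $j-2$. All symbols of all words are drawn independently. At remaining time $v$, their law attains $f(p_i(v))$.

By the law of large numbers, with probability tending to one, every group of both users arrives before it is needed. A user whose data is late stays idle. We may therefore analyze the code as if all data were on time.

Rx $i$ maximizes $\prod_tW(y_t|x_t)$ over its messages, taking the product over unerased slots. This rule needs no knowledge of the lead. It is equivalent to maximizing the sum of the information densities over those slots.

Consider a competing message that first differs from the true one in group $j$, and put $u=(N-j-1)/N$. Its codeword agrees with the true one on the first $j+1$ frames. On the last $uL$ slots it is independent of the outputs. There are at most $2^{un-n/N+O(1)}$ such competitors.

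On those last slots, the information density of the true codeword is a sum of independent bounded terms. If (3) holds, its mean is at least $un-O(1)$. The error term is uniform in the lead, because the duty factors have finitely many steps. By Hoeffding's inequality, the sum exceeds $un-n/(2N)$ except with exponentially small probability.

By Markov's inequality, a given competitor reaches this level with probability at most $2^{-un+n/(2N)}$. The ensemble error probability is therefore exponentially small, uniformly over leads satisfying (3).

There are only $O(n)$ integer offsets, so one pair of codebooks works for all of these leads. Its bit-error-rate is uniformly at most $3/N+o(1)$. Letting $N$ grow sufficiently slowly with $n$ completes the proof.

## Appendix B; Proof of Proposition 2

Let $\Omega(v)=\int_0^v\omega$. Let $b(v)$ be the length of the cell containing $v$, with $b=0$ on stage $0$. The function $b$ is nondecreasing. By construction and the concavity of $Q$,
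$$0\le\Omega\le cQ,\qquad Q(2v)\le2Q(v),\qquad Q(v)\le\frac{2\theta(v)b(v)}c\ \text{ for }v\ge t_1.\tag{12}$$
The last epoch before $t_k$, or stage $0$ when $k=1$, shows that $t_k\ge Q(t_k)/(2\theta_{k-1}^2)$. Since $\theta_k/\theta_{k-1}^2=\rho^{k+1}$,
$$Q(t_{k+1})=\rho^kQ(t_k)\le\theta_kt_k,\qquad1\le k<J.\tag{13}$$

Fix $\delta\in[t_1,t_J)$. Let $\mathcal U$ be the set of $v$ for which $v$ and $v+\delta$ do not lie in a common cell. It includes stage $0$. Define
$$\Lambda(u)=\int_0^u[\theta(v)-\theta(v+\delta)]\,dv=\int_0^\delta[\theta(v)-\theta(v+u)]\,dv,$$
$$G(u)=\mu\Lambda(u)-\Omega(u)-|\Omega(u+\delta)-\Omega(\delta)|+\mu Q(u)-14\int_{\mathcal U\cap[0,u]}\theta^2.$$

*Reduction to $G\ge0$.* Let $(z,z')$ be either $(z_i(v),z_{i'}(v+\delta))$ or $(z_i(v+\delta),z_{i'}(v))$. We claim that
$$-zz'-\psi(z)(1-z')-\gamma\ge\big(\mu-14\cdot\mathbb 1_{\mathcal U}(v)\big)\theta(v)^2.\tag{14}$$
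Off $\mathcal U$, we have $-zz'=(1-\mu^2)\theta^2$ and $\psi(z)(1-z')\le\zeta'(1+\mu)^3\theta^2$. So (14) follows from (4) and $\gamma\le\mu\theta^2$. On $\mathcal U$, the bounds $|z|,|z'|\le2\theta(v)$ show that the left side is at least $-13\theta(v)^2$.

Call the left side of (3) minus the right side, divided by $\lambda^*$, the *surplus*. For lead $\delta$, (2) and (14) show that the surplus on $[0,u]$ is at least $G(u)$.

For lead $-\delta$, the interval $[0,\delta)$ is free of interference. By (5), the surplus grows there at rate at least $2\theta_0$. On $[\delta,\delta+u]$ the term $\mu\Lambda$ changes sign, so the additional surplus is at least $G(u)-2\mu\Lambda(u)\ge G(u)-2\theta_0\delta$.

In both cases it suffices to prove $G\ge0$.

*Case 1: $u\le\delta$.* Let $\delta$ lie in stage $k$, so that $1\le k<J$. Put $s=\min\{u,t_k\}$ and $S=\int_0^s\theta$. Then $S\ge\rho\theta_ks$ and $\Lambda(u)\ge S/2$.

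If $u\le t_k$, then $Q(u)\le\theta_0S$. Otherwise (13) gives $Q(u)\le\theta_kt_k$. Either way, $Q(u)\le S/\rho$.

By (12) and (13),
$$|\Omega(u+\delta)-\Omega(\delta)|\le\min\{\theta_ku,\ 2cQ(\delta)\}\le\theta_ks\le S/\rho.$$
Hence $G(u)\ge(\mu/2-16/\rho)S\ge0$.

*Case 2: $u>\delta$.* By (12), the two terms containing $\Omega$ total at most $3cQ(u)$. Put
$$v^*=\min\big\{u,\ \inf\{v:b(v)\ge\delta/c\}\big\}.$$
In a cell of length at least $\delta/c$, the set $\mathcal U$ is the final interval of length $\delta$. It occupies at most a fraction $c$ of any initial segment of that cell. Thus
$$\int_{\mathcal U\cap[0,u]}\theta^2\le Q(v^*)+cQ(u).$$
Since $17c\le\mu$, we obtain $G(u)\ge\mu\Lambda(u)-14Q(v^*)$.

Let $t_k<v^*\le t_{k+1}$. If $k=0$, then $Q(v^*)\le\theta_0^2t_1$ and $\Lambda(u)\ge\theta_0t_1/2$.

If $k\ge1$, then $u>t_k$, and so
$$\Lambda(u)\ge\tfrac\rho2\,\theta_k\min\{\delta,t_k\}.$$
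Applying (12) just to the left of $v^*$ gives $Q(v^*)\le2\theta_k\delta/c^2$. If $\delta>t_k$, then $k<J$, and (13) also gives $Q(v^*)\le\theta_kt_k$.

In every case,
$$Q(v^*)\le\frac{4\Lambda(u)}{\rho c^2}\le\frac{\mu\Lambda(u)}{14}.$$
Hence $G(u)\ge0$.

## Appendix C; Proof of Proposition 3

Take a scheme with $\Pr(\mathcal O_i)\le\epsilon:=\kappa\beta/8$ for both users. For $v\in\mathbb R$, let $\pi_i^{(n)}(v)$ be the law of the input of Tx $i$ in slot $L-\lfloor vL\rfloor$, counted from its activation. This law does not depend on $(d_1,d_2)$. Put $\delta_n=(\lceil nd_{i'}\rceil-\lceil nd_i\rceil)/L$.

*Step 1.* We show that, for $(d_1,d_2)\notin\mathcal O_i$ and $0<u\le1$,
$$\liminf_{n\to\infty}\int_0^uF_i\big(\pi_i^{(n)}(v),\pi_{i'}^{(n)}(v+\delta_n)\big)\,dv\ge\lambda u.\tag{15}$$
Fix $0<\eta<u$. Let $\boldsymbol w$ be the last $k=\lfloor(u-\eta)n\rfloor$ bits of user $i$. Let $\boldsymbol y_t$ be the outputs at Rx $i$, counted from the activation of Tx $i$.

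With probability tending to one, $\boldsymbol T_{i,n}\le(1+\eta)L$. On this event the decoder's estimate is determined by the first $(1+\eta)L$ outputs and by $\boldsymbol T_{i,n}$, which takes $O(n)$ values. Fano's inequality, applied bit by bit, shows that these outputs carry $k-o(n)$ bits of information about $\boldsymbol w$.

Let $\boldsymbol s$ consist of the arrival times at Tx $i$ and all inputs of Tx $i'$. It is independent of $\boldsymbol w$, so
$$k-o(n)\le\sum_{t\le(1+\eta)L}I(\boldsymbol w;\boldsymbol y_t\,|\,\boldsymbol y_1,\dots,\boldsymbol y_{t-1},\boldsymbol s).$$
We bound the terms in three ranges.

- The terms with $t\le(1-u)L$ total at most $k$ times the probability that a bit of $\boldsymbol w$ has arrived by slot $(1-u)L$. This is $o(n)$.
- The terms with $t>L$ total at most $\eta L\log|\mathcal Y_i|$.
- Each remaining term is at most $I(\boldsymbol x_{i,t};\boldsymbol y_t|\boldsymbol x_{i',t})$, because the channel is memoryless and there is no feedback.

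Dividing by $L$, letting $n\to\infty$ and then $\eta\to0$ proves (15).

*Step 2.* Pass to a subsequence along which both $\pi_i^{(n)}$ converge weakly in $L^2$ on bounded intervals, with limits $\pi_i$.

Let $\mathcal S\subseteq[0,D]^2$ have positive measure. For each $v$, the average of $\pi_{i'}^{(n)}(v+\delta_n)$ over $\mathcal S$ converges to the average of $\pi_{i'}(v+\delta)$. For a rectangle, this follows by integrating first in $d_{i'}$: the function $\pi_{i'}^{(n)}$ is constant on intervals of length $1/L$, so rounding changes the integral by $O(1/n)$. General sets follow by approximation, since all the functions are bounded.

Now take $\mathcal S$ disjoint from $\mathcal O_i$, and average (15) over $\mathcal S$ using Fatou's lemma. By linearity, the average moves into the second argument of $F_i$. By uniform continuity, that argument may be replaced by its pointwise limit.

What remains is a continuous concave functional of $\pi_i^{(n)}$, which is weakly upper semicontinuous. Hence the inequality in (6) holds on average over every such $\mathcal S$.

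It therefore holds almost everywhere outside $\mathcal O_i$ for all rational $u$, and then for all $u\in[0,1]$ by continuity. So the leads for which it fails have probability at most $\epsilon$.

*Step 3.* Put $A=\min\{1,\alpha/2\}$. On $[0,A]$ the lead has density at least $1/(2\alpha)$. The rescaled maps $v\mapsto\pi_i(Av)$ thus have exceptional sets of measure at most
$$2\alpha\epsilon/A=\max\{4,2\alpha\}\,\epsilon\le8\epsilon/\kappa=\beta,$$
where we used (1).

## Appendix D; Proof of Lemmas 2 and 3

*Proof of Lemma 2.* Put $\sigma=\tau/\eta$, $H=(1+\eta)h\le2$ and $V=w/3=8\sigma/(\eta h)$. For every interval $I\subseteq[0,1]$,
$$\int_Iz_i\le H\max\{|I|,\sigma\}.$$
In particular $z_i^\sigma\le H$.

Suppose that $Z_i(u)\ge mu\ge0$ for both users and all $u\le w$. We average (10) over $U\in[V,2V]$ and bound its four terms.

1. For $t\le\sigma$, we have $\sigma z_{i'}^\sigma(t)\ge-Z_{i'}(t)\ge-H\sigma$. Hence $R_i\le3H\sigma$.
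2. We have $\int_0^\sigma z_i^\sigma\le H\sigma$.
3. The average of $\int_U^{U+\sigma}z_i^\sigma$ is an average of the quantities $\frac\sigma V[Z_i(2V+s)-Z_i(V+s)]$ with $0\le s\le2\sigma$. It is therefore at least $-2H\sigma$.
4. For $a,b\le H$ we have $-ab\le H^2-H(a+b)$. Moreover,
$$\int_0^Uz_i^\sigma(t)\,dt\ge mU-H\sigma,\qquad\int_0^Uz_{i'}^\sigma(t+\sigma)\,dt\ge mU-2H\sigma.$$
So the product term, with its minus sign, is at most $(H^2-2Hm)U+6H\sigma$.

The mean of $U$ is $3V/2$. Combining the four bounds gives
$$\frac\gamma2\le H^2-2Hm+\frac{8H\sigma}V\le(1+\eta)H^2-2Hm.$$
The right side vanishes when $m=(1+\eta)^2h/2$. It equals $(1+\eta)^3h^2$ when $m=0$. This is a contradiction in both cases of the lemma. ∎

*Proof of Lemma 3.* Put $\sigma=w/\eta$. Cut any interval into pieces of length $\sigma+u$ and one shorter remainder.

By (9), each piece contains a window of length $\sigma$ on which the integral of $z_{i'}$ is at most $m\sigma$. The rest of the piece consists of two intervals of total length $u$. They contribute at most $hu+2h\tau\le3\eta h\sigma$. The remainder contributes at most $h(\sigma+u+\tau)\le3h\sigma$.

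Thus $z_{i'}$ is $(m+3\eta h,\ 3hw/\eta)$-bounded. For $w'=3w/\eta^2\le1$, this gives $Z_{i'}(w')\le(m+4\eta h)w'$.

Repeat the argument with the users exchanged and with $w'$ in place of $w$. It shows that $z_i$ is $(m+7\eta h,\ 9hw/\eta^3)$-bounded. ∎

## Appendix E; Proof of Proposition 4

It suffices to treat $\beta>0$. All constants below depend only on the channel.

Choose $\zeta'\in(1,\zeta)$ and a small $\xi\in(0,1]$ such that $\psi(z)\ge\zeta'z^2$ for $|z|\le\xi$. By convexity, $\psi(z)\ge\zeta'\xi|z|$ for $|z|\ge\xi$. In particular $z^2\le\psi(z)/\xi$ everywhere.

Choose $0<H\le\xi/2$ with $(1-2H)\zeta'\ge1$. Then
$$-2ab\le(1-2H)\big(\psi(a)+\psi(b)\big)\qquad\text{for }a,b\le H.\tag{16}$$
Only the case $a>0>b$ needs checking. If $|b|\le\xi$, use $2|ab|\le a^2+b^2$. Otherwise use $2|ab|\le\xi|b|$.

*Step 1.* Apply Lemma 1 with a small fixed $\eta$, and write $\bar z_i=Z_i(u)/u$. By (2),
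$$(1+\bar z_i)(1-\bar z_{i'})\ge1-O(\eta),\qquad i=1,2.$$
Multiplying gives $(1-\bar z_1^2)(1-\bar z_2^2)\ge1-O(\eta)$. For sufficiently small $\eta$, both $\bar z_i$ are therefore at most $H/2$. Here $u\le K\beta$.

Put $\sigma=K'\beta$, where $K'\ge\max\{K,4\}$ is a large constant. We may assume $\sigma\le\frac18$, since otherwise the proposition holds. This assumption also justifies the use of Lemma 1.

By (9) and the Lipschitz bound, for $K'$ large,
$$z_i^\sigma\le\frac H2+\frac{1+2K}{K'}\le H\quad\text{on }[0,\tfrac12],\qquad i=1,2.\tag{17}$$

*Step 2.* Define
$$\Psi=\sum_i\int_0^{1/4}\psi(z_i(v))\,dv,$$
$$\Gamma(\delta)=\sum_i\int_0^{1/4}\Big[z_i(v)z_{i'}(v+\delta)+\psi(z_i(v))\big(1-z_{i'}(v+\delta)\big)\Big]dv.$$
For every $\delta\in[0,2\sigma]$, the bound $z^2\le\psi(z)/\xi$ gives $\Gamma(\delta)\le3\Psi/\xi+4\sigma$.

If also $\delta\notin\mathcal B_1\cup\mathcal B_2$, add the two inequalities (6) at $u=\frac14$ and use (2). The linear terms total at most $4\delta$, so $\Gamma(\delta)\le8\sigma-\gamma/2$.

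Let $\boldsymbol\delta=\sigma+\boldsymbol s'-\boldsymbol s$, where $\boldsymbol s,\boldsymbol s'$ are independent and uniform on $[0,\sigma]$. Its density is at most $1/\sigma$. It therefore lies in $\mathcal B_1\cup\mathcal B_2$ with probability at most $2/K'$. Taking $K'\ge6/(\xi H)$ gives
$$\mathbb E\,\Gamma(\boldsymbol\delta)\le8\sigma-\gamma/4+H\Psi.\tag{18}$$

*Step 3.* Average first over $\boldsymbol s'$ and apply (17) to the terms containing $\psi$. In the product terms, substitute $v=t+\boldsymbol s$ and then average over $\boldsymbol s$. This yields
$$\mathbb E\,\Gamma(\boldsymbol\delta)\ge(1-H)\Psi+\sum_i\int_0^{1/4}z_i^\sigma(t)\,z_{i'}^\sigma(t+\sigma)\,dt-O(\sigma).$$
By (16), (17) and Jensen's inequality, the sum is at least $-(1-2H)\Psi-O(\sigma)$. Thus $\mathbb E\,\Gamma(\boldsymbol\delta)\ge H\Psi-O(\sigma)$.

Comparing with (18) gives $\gamma=O(\sigma)=O(\beta)$, as required.

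## References

[1] K. Moshksar, "On interference channels with gradual data arrival," arXiv:2108.08968, 2021.

[2] T. M. Cover, R. J. McEliece and E. C. Posner, "Asynchronous multiple-access channel capacity," *IEEE Trans. Inf. Theory*, vol. 27, no. 4, 1981.

[3] G. S. Poltyrev, "Coding in an asynchronous multiple-access channel," *Probl. Inf. Transm.*, vol. 19, no. 3, 1983.

[4] J. Y. N. Hui and P. A. Humblet, "The capacity region of the totally asynchronous multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 31, no. 2, 1985.

[5] J. L. Massey and P. Mathys, "The collision channel without feedback," *IEEE Trans. Inf. Theory*, vol. 31, no. 2, 1985.

[6] L. Farkas and T. Kói, "On capacity regions of discrete asynchronous multiple access channels," *Kybernetika*, vol. 50, no. 6, pp. 1003–1031, 2014.

[7] K. Moshksar, "Asynchronous transmission over Gaussian interference channels with stochastic data arrival," arXiv:1610.08114, 2016.

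[8] E. Arıkan, *Sequential Decoding for Multiple Access Channels*, Ph.D. thesis, MIT, 1985.

[9] C. Chang and A. Sahai, "Sequential random coding error exponents for multiple access channels," in *Proc. WirelessCom*, 2005.

[10] R. L. Cruz, "A calculus for network delay, Part I: Network elements in isolation," *IEEE Trans. Inf. Theory*, vol. 37, no. 1, 1991.
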